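# Revisiting Classifier-Free Guidance for Auto-Regressive Image Generation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) explain classifier-free guidance (CFG) in auto-regressive image models through a theorem about a one-layer transformer trained by two gradient steps. The theorem makes four claims: the loss is small, the conditional and unconditional predictions agree, unguided decoding collapses to a constant image, and guided decoding recovers the target. We give a short, self-contained proof of the first three claims under the original hypotheses. The fourth claim is false under those hypotheses, for every guidance scale. Our argument proves two corrected theorems, each with all four conclusions. One keeps every hypothesis and masks unused background tokens during decoding. The other keeps the original decoder, takes equally likely features, and retunes one constant and one learning rate.

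## 1 Introduction

Classifier-Free Guidance (CFG) (Ho and Salimans, 2022) is a standard decoding method for Auto-Regressive (AR) image models. Zhou et al. (2026) attribute its success to the sparsity of image texture: a trained model prefers to repeat the background, and guidance cancels this preference. They formalize the explanation in their Theorem 5.3, which is stated precisely and argued in thirteen steps in their Appendix D. We consider three questions about that theorem.

> 1. *Can the analysis be reduced to a few short estimates?*
> 2. *Does guided decoding recover the target under the stated hypotheses?*
> 3. *Under what conditions do all four conclusions hold together?*

For the first question, we use two observations. The conditional, unconditional and guided logits lie on one line, so a single calculation covers all three. Also, after the first gradient step, the association of each background with itself dominates all other learned associations. The second gradient can be read off from this one term. The original proof instead expands that gradient in full and makes separate passes through the sequence for guidance, loss, collapse and alignment.

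The answer to the second question is no. Where the first feature token should appear, guidance suppresses the current background, but every other background then outranks the feature. **The formal theorem therefore cannot be proved as stated.** The disproof takes a few lines and does not depend on the attention weights.

For the third question, we give two repairs. Under exactly the original hypotheses, all four conclusions hold if the decoder may not introduce a second background. With the original decoder, they hold for equally likely features, a constant factor more backgrounds, and a smaller attention learning rate. The second repair gives an explicit regime in which the informal Theorem 5.3 is literally true.

In short, the proposed mechanism survives, provided that **the feature also beats the backgrounds that the image does not contain**.

## 2 Related Work

**Guidance in AR models** has been studied for text by Sanchez et al. (2023). The closest work to ours is Zhou et al. (2026), and we know of no other proof or correction of their theorem. The data model, the training protocol, the formulas and estimates in Lemma B.2, and the qualitative attention pattern are theirs. We derive everything that we use. The failure we find resembles the false positives of contrastive decoding, which Li et al. (2023) remove by restricting the vocabulary. Our mask follows that idea with a different criterion.

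**Training dynamics of transformers** are often analyzed one weight matrix at a time (Bietti et al., 2023; Nichani et al., 2024). Bietti et al. read a weight matrix as a table of associations between orthonormal embeddings, and we adopt this view.

**Attention with a prefix** is a convex combination of the prefix values and the attention output without the prefix (He et al., 2022; Petrov et al., 2023). Zhou et al. use this decomposition in their Section 6 to speed up inference. We use it to organize the proof.

## 3 Preliminaries

The setting is that of Zhou et al., with $T$ written for their $T_{\mathrm{vis}}$.

**Images** are sequences of $T$ visual tokens. The features are $1,\dots,K$ and the backgrounds are $K+1,\dots,K+J$. A sample draws a feature $k$ with probability $p_k$ and, independently, a uniform background $b=K+j$. Its text token is $x_0=z=K+J+k$. Its image is
$$I_{k,j}=(x_1,\dots,x_T)=\big(b^{\times(\tau-1)},\ k^{\times L},\ b^{\times(T-\tau-L+1)}\big),$$
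where $a^{\times n}$ denotes $n$ copies of $a$. The next token is a feature exactly at the positions
$$\mathcal F=\{\tau-1,\dots,\tau+L-2\}.$$
We call $t=\tau-1$ the *transition*.

**The transformer** has token embeddings $f_a$, positional embeddings $e_t$, and trainable matrices $W_V,W_{QK}$. Define the *value* $v_a\in\mathbb R^{K+J}$ and the *score* $s_t(a)$ of a token $a$ by
$$v_a[i]=f_i^\top W_Vf_a,\qquad s_t(a)=e_t^\top W_{QK}f_a.$$
Let $N_t(a)$ count the occurrences of $a$ in $x_0,\dots,x_t$. The conditional logits are
$$\ell_t=\sum_a w_t(a)v_a,\qquad w_t(a)=\frac{N_t(a)e^{s_t(a)}}{\sum_{a'}N_t(a')e^{s_t(a')}}.$$
The next-token distribution is the softmax $\mathrm{sm}(\ell_t)$. The unconditional logits $u_t$ are given by the same formula with $x_0$ deleted.

**Training** starts from $W_V=W_{QK}=0$. It takes one gradient step in $W_V$ at rate $\eta_V$, then one in $W_{QK}$ at rate $\eta_{QK}$, on
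$$\mathcal L=\mathbb E\sum_{t=1}^{T-1}-\log \mathrm{sm}(\ell_t)[x_{t+1}].$$
The reported loss is the average $\mathcal L_{\mathrm{vis}}=\mathcal L/(T-1)$. These are the normalizations used in the original proof. Training on the average is equivalent after multiplying both rates by $T-1$.

**Guided decoding** starts from $(z,b)$ and repeatedly appends a maximizer of
$$\ell_t^\lambda=\ell_t+\lambda(\ell_t-u_t).$$
The output is denoted $\hat I^\lambda_{k,j}$. The *plain* decoder, which is that of Zhou et al., maximizes over all visual tokens. The *masked* decoder maximizes over all $K$ features and the background $x_1$.

## 4 Guarantees for CFG in Shallow Transformers

We make two assumptions throughout.

**Assumption 4.1 (Sparsity and Scales).** Fix constants $\beta\in(1/2,1)$ and $0<c<1/(2-2\beta)$. As $T\to\infty$,
$$L=\Theta(\log T),\qquad \tau=\Theta(T^\beta),\qquad J=\Big\lfloor\frac{\tau\log T}{cL}\Big\rfloor.$$
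Moreover, $K$, $p_k$ and $\eta_V$ are $\Theta(1)$, and $0<\eta_{QK}=O(\tau)$.

**Assumption 4.2 (Orthonormality).** Each of the families $(f_a)$ and $(e_t)$ is orthonormal.

We treat two parameter regimes together.

- The **original regime** has $c>1$ and $\eta_{QK}=\Theta(\tau)$. These are exactly the hypotheses of the formal theorem of Zhou et al.
- The **retuned regime** has $c<1$, $p_k=1/K$, and
$$\eta_{QK}=\frac{KJ\tau}{\eta_VT}\log\frac{\tau T}{L^{3/2}}=\Theta(T^{2\beta-1}\log T).$$

**Theorem 4.3 (Informal Statement).** *In both regimes, the trained model has loss $\Theta((\log T)^2/T)$, its two branches agree along every target image, and unguided decoding outputs only background. A guidance scale of constant order recovers every target, using the masked decoder in the original regime and the plain decoder in the retuned regime. In the original regime, the plain decoder recovers no target at any guidance scale.*

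Appendix B contains the formal statement and its complete proof.

### 4.1 Proof Sketch

The guided logits have the form $\mu v_z+(1-\mu)u_t$, where $\mu$ is $1+\lambda$ times the attention on the text. Away from the transition, the text receives at most about half of the attention. For $\lambda\le1/2$, the coefficient of $u_t$ then stays positive, and $v_z$ is too small to matter. All three branches follow $u_t$, which predicts correctly.

At the transition, $u_t=v_b$ and the text receives almost all of the attention. Without guidance, $\mu<1$ and $b$ wins. With guidance, $\mu>1$ and $b$ is suppressed. The contest is then between $k$ and the other backgrounds, whose entries in $v_z$ are asymptotically in the ratio $1:c$. Recovery thus fails for $c>1$, unless those backgrounds are masked. For $c<1$ it succeeds, and the retuned learning rate leaves enough attention on $b$ for unguided decoding to collapse.

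## 5 Conclusion

One identity and two gradient estimates determine the behavior of this model. They prove the loss, alignment and collapse claims of Zhou et al., refute the recovery claim in its stated regime, and yield two corrected versions. The retuned regime is narrow, and Remark B.7 shows that its restriction to equally likely features is essentially forced within this family of parameters. Our results concern only the theoretical model and do not bear on the experiments of Zhou et al.

## A Technical Preliminaries for the Proof

**Notation.** Throughout, $T$ is large, estimates are uniform in $k,j,t$, and estimates of vectors are in the maximum norm. Let $\mathbf 1_a$ be the $a$-th basis vector, and put $\mathbf 1_{\mathrm{bg}}=\sum_j\mathbf 1_{K+j}$ and $\bar p=\sum_kp_k\mathbf 1_k$. A token *leads by $d$* in a vector if its entry exceeds every other entry by at least $d$.

Note that $J=\Theta(\tau)$, and set
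$$\varepsilon=\frac{L^2}{\tau}=o(1),\qquad M=\frac{\eta_VT}{J}=\Theta(T^{1-\beta}),\qquad G=\frac{\eta_{QK}M}{\tau}=O(M),\qquad \rho_k=\tau e^{-p_kG}.$$
In the original regime, $G=\Theta(M)$, so $\rho_k$ decays faster than any power of $T$. In the retuned regime, $\rho_k=L^{3/2}/T$, so $\rho_kM=\Theta(L^{3/2}/\tau)$. In both regimes, therefore,
$$\rho_kM=o(\varepsilon).\tag{1}$$

**One line of logits.** Deleting the text rescales all remaining attention weights by the same factor. Hence $\ell_t=w_t(z)v_z+(1-w_t(z))u_t$, and
$$\ell_t^\lambda=\mu v_z+(1-\mu)u_t,\qquad \mu=(1+\lambda)w_t(z).\tag{2}$$
The conditional branch is $\lambda=0$, and the unconditional branch is $\lambda=-1$.

**Gradient formulas.** The numbers $v_a[i]$ and $s_t(a)$ are the coordinates of $W_V$ and $W_{QK}$ along the orthonormal matrices $f_if_a^\top$ and $e_tf_a^\top$. We may therefore take gradient steps in these coordinates. The negative gradient of the $t$-th loss term in $\ell_t$ is $r_t=\mathbf 1_{x_{t+1}}-\mathrm{sm}(\ell_t)$. Also, $\partial\ell_t/\partial s_t(a)=w_t(a)(v_a-\ell_t)$. The chain rule gives
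$$-\nabla_{v_a}\mathcal L=\mathbb E\sum_{t=1}^{T-1}w_t(a)r_t,\qquad -\frac{\partial\mathcal L}{\partial s_t(a)}=\mathbb E\big[w_t(a)\langle r_t,v_a-\ell_t\rangle\big]\quad(1\le t<T).\tag{3}$$
The entries of $r_t$ sum to zero. Adding a constant vector to any $v_a$ thus changes no softmax, maximizer or gradient, and we discard such vectors.

## B Proof of Theorem 4.3

**Theorem B.1.** *Let Assumptions 4.1 and 4.2 hold, in either regime. For all sufficiently large $T$ and all $k\in[K]$, $j\in[J]$, the trained model satisfies the following.*

1. *(Loss.) $\mathcal L_{\mathrm{vis}}=(1+o(1))L\log J/T=\Theta((\log T)^2/T)$.*
2. *(Alignment.) When the model is prefilled with $I_{k,j}$, the vectors $\ell_t$ and $u_t$ have the same unique maximizer for every $t\in[T]$.*
3. *(Collapse.) With either decoder, $\hat I^0_{k,j}=(b^{\times T})\ne I_{k,j}$.*
4. *(Recovery.) Put $\kappa=1$ in the original regime and $\kappa=1-c$ in the retuned regime. Let $\lambda^*=\min\{1/2,\kappa J/\tau\}=\Theta(1)$. Then $\hat I^{\lambda^*}_{k,j}=I_{k,j}$ with the masked decoder in both regimes, and with the plain decoder in the retuned regime.*
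5. *(Failure of the original recovery claim.) In the original regime, the plain decoder gives $\hat I^\lambda_{k,j}\ne I_{k,j}$ for every $\lambda\ge0$.*

In the cases covered by Part 4, the guided trajectory is $I_{k,j}$, so Part 2 also gives alignment during generation.

**Proof Roadmap.** Steps 1 and 2 compute the two updates. Step 3 handles all three branches away from the transition. Step 4 proves collapse, Step 5 analyzes the transition, and Step 6 collects the conclusions.

### B.1 Step 1: One-Step Update of $W_V$

For a token $a\in\{z,k,b\}$ of a sample, put
$$C_a=\sum_{t\in\mathcal F}\frac{N_t(a)}{t+1},\qquad B_a=\sum_{t\in[T-1]\setminus\mathcal F}\frac{N_t(a)}{t+1}.$$
These sums are the same for all samples that contain $a$.

**Lemma B.2 (Values).** *After the first update,*
$$v_a=\eta_Vp_k\Big(C_a\mathbf 1_k+\frac{B_a}{J}\mathbf 1_{\mathrm{bg}}\Big)\ \text{ for }a\in\{z,k\},\qquad v_b=\frac{\eta_V}{J}\big(C_b\,\bar p+B_b\mathbf 1_b\big),\tag{4}$$
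*where*
$$C_z\sim\frac L\tau,\quad \frac{B_z}{J}\sim\frac{cL}{\tau},\quad C_k\sim\frac\varepsilon2,\quad \frac{B_k}{J}\sim c(1-\beta)\varepsilon,\quad C_b=(\tau-1)C_z,\quad B_b=T-O(L^2).$$
*In particular, $v_z=O(L/\tau)$, $v_k=O(\varepsilon)$, $v_b=M\mathbf 1_b+O(\varepsilon)$, and $k$ leads by $\Omega(\varepsilon)$ in $v_k$.*

*Proof.* At initialization, $w_t(a)=N_t(a)/(t+1)$, and $r_t=\mathbf 1_{x_{t+1}}$ up to a constant vector. A sample containing $a$ therefore contributes $C_a\mathbf 1_k+B_a\mathbf 1_b$ to the first expectation in (3). Averaging gives (4).

On $\mathcal F$, we have $t+1\sim\tau$, $N_t(z)=1$ and $N_t(b)=\tau-1$, while $N_t(k)$ runs through $0,\dots,L-1$. This gives the three $C_a$. Since $N_t(k)$ is $0$ before $\mathcal F$ and $L$ after it, harmonic sums give
$$B_z\sim\log T,\qquad B_k\sim L\log(T/\tau)\sim(1-\beta)L\log T.$$
Now use $1/J\sim cL/(\tau\log T)$ and $B_z+B_k+B_b=T-1-L$. The lead of $k$ in $v_k$ follows from $c(1-\beta)<1/2$. ∎

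### B.2 Step 2: One-Step Update of $W_{QK}$

**Lemma B.3 (Scores).** *After the second update, all scores at positions $t\in[T]\setminus\mathcal F$ are $o(1)$. For $t\in\mathcal F$,*
$$s_t(z)=p_kG+o(1),\qquad s_t(k)=(t-\tau+1)p_kG+o(1),\qquad s_t(b)=o(1).$$

*Proof.* Position $T$ receives no gradient, so let $t<T$. Attention is uniform before the update. On every sample we thus have $w_t(b)\ge1/2$ and $\ell_t=w_t(b)M\mathbf 1_b+O(\varepsilon)$. It follows that
$$\|\mathrm{sm}(\ell_t)-\mathbf 1_b\|_1=O(Je^{-M/2}).$$
All values are $O(M)$. Replacing $r_t$ by $\mathbf 1_{x_{t+1}}-\mathbf 1_b$ in (3) therefore changes each updated score by $O(\eta_{QK}JMe^{-M/2})=o(1)$. The replacement vanishes off $\mathcal F$, which proves the first claim.

On $\mathcal F$, we have $w_t(b)=1-O(L/\tau)$. Since $\varepsilon=O(ML/\tau)$, Lemma B.2 gives
$$\langle\mathbf 1_k-\mathbf 1_b,\ v_a-\ell_t\rangle=M\,\mathbb I\{a\ne b\}+O(ML/\tau),\qquad a\in\{z,k,b\}.$$
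A token $a\in\{z,k\}$ belongs to the sample with probability $p_k$. Its weight is then $N_t(a)\tau^{-1}(1+O(L/\tau))$, with $N_t(a)\le L$. By (3),
$$s_t(a)=N_t(a)p_kG+O(GL^2/\tau)+o(1).$$
The token $b$ belongs to the sample with probability $1/J=O(1/\tau)$, so $s_t(b)=O(GL/\tau)+o(1)$. Finally, $GL^2/\tau=O(T^{1-2\beta}L^2)=o(1)$ because $\beta>1/2$. ∎

From now on, weights and logits refer to the trained model. On any prefix $(z,b^{\times t})$,
$$u_t=v_b,\qquad \ell_t=\frac{v_z+\omega_tv_b}{1+\omega_t},\qquad\text{where }\ \omega_t=te^{s_t(b)-s_t(z)}>0.\tag{5}$$
Lemma B.3 gives $\omega_{\tau-1}\sim\rho_k$.

### B.3 Step 3: All Branches Away from the Transition

**Lemma B.4 (Common prediction).** *Fix a constant $\lambda_0<1$, let $-1\le\lambda\le\lambda_0$, and prefill the model with $I_{k,j}$.*

- *(a) For $t\in[T]\setminus\mathcal F$, the token $b$ leads by $\Omega(M)$ in $\ell^\lambda_t$.*
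- *(b) For $t\in\mathcal F\setminus\{\tau-1\}$, the token $k$ leads by $\Omega(\varepsilon)$ in $\ell^\lambda_t$, and $\ell_t^\lambda=O(\varepsilon)$.*

*Proof.* By Lemma B.3, some visual token in the prefix has score at least $s_t(z)-o(1)$: take $b$ in case (a) and $k$ in case (b). Hence
$$w_t(z)\le\tfrac12+o(1),\qquad\text{and so}\qquad 0\le\mu\le1-\Omega(1).\tag{6}$$

In case (a), all scores are $o(1)$, so the unconditional weight on $k$ is $O(L/\tau)$. Thus $u_t=M\mathbf 1_b+o(M)$, and (2) gives $\ell_t^\lambda=(1-\mu)M\mathbf 1_b+o(M)$.

In case (b), $s_t(k)\ge p_kG-o(1)$, so the unconditional weight on $b$ is $O(\rho_k)$. By (1), $u_t=v_k+o(\varepsilon)$. Since $v_z=o(\varepsilon)$, (2) gives $\ell_t^\lambda=(1-\mu)v_k+o(\varepsilon)$. Both claims now follow from (6) and Lemma B.2. ∎

### B.4 Step 4: Collapse without Guidance

**Lemma B.5 (Background repetition).** *On every prefix $(z,b^{\times t})$ with $1\le t<T$, the unique maximizer of $\ell_t$ is $b$.*

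*Proof.* We use (5) and the fact that $b$ leads by $M/2$ in $v_b$. In the original regime, $c>1$ gives $B_z/J>C_z$. Thus $b$ is also a maximizer of $v_z$, which suffices.

In the retuned regime, Lemma B.3 gives $\omega_t\ge\rho_k/2$ for all $t$. So $b$ leads in $\omega_tv_b$ by $\rho_kM/4=\Theta(L^{3/2}/\tau)$. This dominates $v_z=O(L/\tau)$. ∎

### B.5 Step 5: Guidance at the Transition

**Lemma B.6 (Transition).** *Consider the prefix $(z,b^{\times(\tau-1)})$.*

- *(a) At $\lambda=\lambda^*$, the masked decoder selects $k$. In the retuned regime, so does the plain decoder.*
- *(b) In the original regime, for every $\lambda\ge0$, some background has a strictly larger guided logit than $k$.*

*Proof.* By (2) and (5), the guided logits are $y=\mu v_z+(1-\mu)v_b$. For features $k'\ne k$ and backgrounds $b'\ne b$, (4) gives
$$
\begin{aligned}
y[k]&=\eta_Vp_kC_z\Big(\mu-(\mu-1)\frac{\tau-1}{J}\Big), &\qquad y[k']&=-(\mu-1)\,\eta_Vp_{k'}\frac{C_b}{J},\\
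y[b']&=\mu\,\eta_Vp_k\frac{B_z}{J}, & y[b]&=y[b']-(\mu-1)\,\eta_V\frac{B_b}{J}.
\end{aligned}\tag{7}
$$

(a) Since $\omega_{\tau-1}\to0$, we have $\lambda^*-o(1)\le\mu-1\le\lambda^*$. Hence $y[k']<0$ and $y[b]=-\Omega(M)$. The bound $\lambda^*\le\kappa J/\tau$ gives
$$y[k]\ge\eta_Vp_kC_z(\mu-\kappa)>0,$$
so the masked decoder selects $k$. In the retuned regime, $\kappa=1-c$ and $B_z/J\sim cC_z$, so we also have
$$y[k]-y[b']\ge\eta_Vp_kC_z\big((\mu-1)(1-c)-o(1)\big)>0.$$

(b) Here $B_z/J>C_z$ and $J\ge2$. If $0\le\mu<1$, then $y[b]>y[k]$, because $b$ beats $k$ in both $v_z$ and $v_b$. If $\mu\ge1$, then (7) gives
$$y[k]\le\mu\,\eta_Vp_kC_z<\mu\,\eta_Vp_kB_z/J=y[b'].\qquad∎$$

Part (b) uses no information about $W_{QK}$. Its ingredients, (4) and $B_z/J>C_z$, agree with Steps 3 and 4 of Zhou et al. The error in their argument is in the transition lemma of their Step 8. That proof asserts $y[b]>y[b']$ and therefore compares $k$ with no background other than $b$. By (7), the asserted inequality is reversed as soon as $\mu>1$.

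### B.6 Step 6: Proof of Theorem B.1

*Proof.* We apply Lemma B.4 with $\lambda_0=1/2$.

**Part 1 (Loss).** By Lemma B.4(a), the positions outside $\mathcal F$ contribute $O(TJe^{-\Omega(M)})=o(1)$ to $\mathcal L$ in total. On $\mathcal F$ we have $\ell_t=o(1)$. This follows from Lemma B.4(b) for $t\ge\tau$, and from (1) and (5) at the transition. Each of these $L$ positions therefore contributes $\log(K+J)+o(1)$. Divide by $T-1$.

**Part 2 (Alignment).** Away from the transition, apply Lemma B.4 with $\lambda=0$ and $\lambda=-1$. At the transition, both branches predict $b$, by Lemma B.5 and $u_{\tau-1}=v_b$.

**Part 3 (Collapse).** Apply Lemma B.5 inductively.

**Part 4 (Recovery).** On every proper prefix of $I_{k,j}$, Lemma B.4 or Lemma B.6(a) shows that the decoder appends the correct token. The claim follows by induction.

**Part 5 (Failure).** To output $I_{k,j}$, the plain decoder must select $k$ on the prefix $(z,b^{\times(\tau-1)})$. Lemma B.6(b) rules this out. ∎

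**Remark B.7 (Why the retuned regime has equally likely features).** Under Assumptions 4.1 and 4.2, let $c<1$. Suppose that, for every $k$, unguided decoding collapses and guided decoding recovers the target at some $\lambda\in[0,\lambda_0]$, where $\lambda_0<1$ is constant. Then $p_k=(1+o(1))/K$.

Indeed, $k$ beats $b$ in $v_z$ by $\Omega(L/\tau)$. By (5), collapse at the transition therefore forces $\rho_kM=\Omega(L/\tau)$. At $t=\tau$ on the target image, the unconditional weight $w$ on $b$ satisfies $w/(1-w)\sim\rho_k$, and
$$\ell^\lambda_\tau=(1-\mu)wM\mathbf 1_b+O(\varepsilon).$$
The bound (6) used only Lemma B.3, so it still holds, and recovery forces $\rho_kM=O(\varepsilon)$. Thus $\rho_k$ lies between $\Omega(L/T)$ and $O(L^2/T)$. Consequently $p_kG=\log(\tau/\rho_k)\sim\log(\tau T)$ for every $k$, which proves the claim.
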